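\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\transpose}{^{\scriptscriptstyle\top}}
\newcommand{\Rho}{\mathrm{P}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\identity}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{One Oracle Call per Multiplier Update: The Worst-Case Rate of
Frank-Wolfe Progressive Hedging, and a Variant Without Stored Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
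\maketitle

\begin{abstract}
This paper shows that the augmented Lagrangian method and progressive hedging
need only one linear minimization per multiplier update, with any fixed penalty
and the full multiplier step. It suffices to test each subproblem solution
against two points: the newest vertex and a running average of earlier
solutions. For stochastic mixed-integer programs, the result is a method that
approaches the Lagrangian bound with one inexact MILP solve per scenario per
iteration, no vertex lists, and no summability or recourse assumptions. When the
multipliers are bounded, its error after $N$ iterations is $O(N^{-1/3})$,
regardless of the dimension and the number of vertices. The same estimate holds
for the unmodified FW-PH algorithm of Boland et al., for which it is shown to be
sharp. Without such memory, any fixed number of classical Frank-Wolfe steps per
update can cycle.
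\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper proves that the subproblems of the augmented Lagrangian method (ALM)
and of progressive hedging (PH)~\cite{RW91} need not be solved to any prescribed
accuracy when their feasible sets are accessed through a linear minimization
oracle. One oracle call per multiplier update is enough, provided that the method
remembers a slowly changing average of its own iterates.

The motivating application is the computation of Lagrangian bounds for stochastic
mixed-integer programs, where each oracle call is a mixed-integer linear program
(MILP). Two ways of combining PH with the Frank-Wolfe (FW) method~\cite{FW56} have
been proposed for it. The FW-PH algorithm of Boland et al.~\cite{BCDELL} makes a
fixed number of calls per iteration and keeps every vertex it finds. Its
convergence proof waits for the vertex lists to stop growing, and so gives no
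rate. Eckstein~\cite{Eck26} points out that this proof allows a long ``wandering''
phase in which the bounds might be useless. He proposes instead to run any FW
variant until the subproblem objective gap meets a tolerance. The tolerances must
have summable square roots, so the usual FW estimate allows on the order of $k^2$
or more MILP solves in iteration $k$. He identifies the loss of a fixed limit on
the inner loop as the main disadvantage of his approach.

The results below settle both issues. Section~\ref{sec:test} replaces the
objective gap by a test against two points and proves an $O(N^{-1/3})$ rate for
any method that passes it and has bounded multipliers. It also bounds the
multipliers explicitly under a Slater condition, and proves convergence of the
best bound without that condition when there are finitely many vertices.
Section~\ref{sec:algs} draws two consequences. First, one extra vector per
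scenario permits any FW variant to be cut off after any number of steps. Second,
FW-PH passes the test automatically, and so reaches accuracy $\varepsilon$ within
\begin{equation}\label{headline}
O\big(cB^2D^4/\varepsilon^3\big)
\end{equation}
iterations, where $c$ is the penalty, $D$ measures the size of the coupled
variables, and $B\ge cD$ bounds the multipliers. Section~\ref{sec:examples} shows
that~\eqref{headline} is the true worst case for FW-PH with any fixed number of
calls per iteration. It also shows that simply truncating the inner loops
of~\cite{Eck26} fails, whatever fixed limit is chosen.

Earlier convergence results for augmented Lagrangian methods with one FW step per
iteration alter the multiplier recursion. Gidel, Pedregosa, and
Lacoste-Julien~\cite{GPL18} use vanishing dual steps or, for polytopes, away steps
together with a dual step limited by the geometry of the polytope. The dual steps
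also vanish in~\cite{SMF20}, while~\cite{YFC19,WPW26} let the penalty grow without
bound. The method of~\cite{LLM19} keeps the classical recursion, but has an inner
loop governed by tolerances. On the dual side, proximal bundle methods with a
fixed stepsize need $O(\varepsilon^{-3})$ calls with the classical descent
test~\cite{Kiw00,DG23} and $O(\varepsilon^{-2})$ with modified
tests~\cite{LM21,LZ26}. Those analyses depend on null steps, during which the
multiplier estimate is frozen. Thus the faster rate $N^{-1/2}$ is available if one
changes the outer method. The contribution here is to determine what the unchanged
method achieves, and~\eqref{headline} appears to be the first rate for FW-PH.

Averaging itself is an old device. The running average below is related to
aggregate cuts~\cite{Kiw83}, the volume algorithm~\cite{BA00}, and the averaging
in quasi-monotone subgradient methods~\cite{NS15}. Its use as a test point for
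multiplier subproblems appears to be new.

\section{Foundations}
\label{sec:found}

\subsection{The problem class and its multiplier methods}

Let $K\subset\real^n$ be compact, let $C\doteq\conv K$, and consider a feasible
problem
\begin{equation}\label{primal}
\zeta^*\doteq\min\{h(x) \mid x\in C,\ Ax=0\}.
\end{equation}
Here $h$ is convex and continuously differentiable, and there is a constant
$\Gamma\ge0$ such that, for all $x,x'\in C$ and $\gamma\in[0,1]$,
\begin{equation}\label{curv}
h\big(x+\gamma(x'-x)\big)\le h(x)+\gamma\inner{\nabla h(x)}{x'-x}
   +\tfrac{\gamma^2}{2}\Gamma .
\end{equation}
For linear $h$, one takes $\Gamma=0$. The dual function is
$d(p)\doteq\min_{x\in C}\{h(x)+\inner{p}{Ax}\}$. Since $C$ is compact, the minimax
theorem~\cite[Corollary 37.3.2]{Roc70} gives $\sup_p d(p)=\zeta^*$.

Fix a penalty $c>0$ and a matrix $S$ with $n$ columns. The methods of interest
obtain $x^{k+1}$ by approximately minimizing
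\begin{equation}\label{phi}
\phi_k(x)\doteq h(x)+\inner{p^k}{Ax}+\tfrac c2\norm{Ax}^2
   +\tfrac c2\norm{S(x-x^k)}^2
\end{equation}
over $C$, and then set $p^{k+1}=p^k+cAx^{k+1}$. This is a form of the proximal
method of multipliers~\cite{Roc76}, and it is the ALM when $S=0$. Throughout,
$D>0$ denotes a constant such that
\begin{equation}\label{defD}
(\forall\,x,x'\in C)\qquad \norm{Ax}^2+\norm{S(x-x')}^2\le D^2 .
\end{equation}

Two standard facts will be needed. The first is Hoffman's bound~\cite{Hof52}: if
$U$ is a finite set and $Q=\{q\mid \inner qu\ge0\ \forall u\in U\}$, there is a
$\sigma>0$ with $\sigma\dist(p,Q)\le\max_{u\in U}\max\{0,-\inner pu\}$ for all
$p$. The second is summation by parts: if $0\le\omega_{j+1}\le\dots\le\omega_k$,
then for any vectors $s^i$ and nonnegative scalars $t_i$,
\begin{equation}\label{abel}
\Big\lVert\sum_{i=j+1}^k\omega_i(s^i-s^{i-1})\Big\rVert
   \le2\omega_k\max_{i\in j..k}\norm{s^i},
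\qquad
\sum_{i=j+1}^k\omega_i(t_{i-1}-t_i)\le\omega_k\max_{i\in j..k}t_i .
\end{equation}

\subsection{Stochastic programs}
\label{sec:sp}

The notation here follows~\cite{Eck26}. Each scenario $i\in1..\ell$ has a
probability $\pi_i>0$, a decision vector $x_i$, an objective $h_i$, and a feasible
set $K_i$. For a bounded MILP, $K_i$ may be taken to be the finite set of vertices
of its integer hull. Let $h(x)\doteq\sum_i\pi_ih_i(x_i)$ and
$K\doteq K_1\times\dots\times K_\ell$. The map $\overline M$ deletes the
last-stage variables of one scenario, $M$ does so for all scenarios, and
nonanticipativity requires $Mx$ to lie in a subspace $\mathcal N$.

Given a positive diagonal scaling matrix $\Rho$, let
$W\doteq\diag(\pi_1\Rho,\dots,\pi_\ell\Rho)$. The projector $\Pi$ onto
$\mathcal N$ in the norm $\norm{\cdot}_W$ takes conditional expectations at the
nodes of the scenario tree. Set
\[
A\doteq W^{1/2}(\identity-\Pi)M,\qquad S\doteq W^{1/2}\Pi M,\qquad
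p\doteq W^{-1/2}(\pi_1w_1,\dots,\pi_\ell w_\ell),
\]
where $(\pi_1w_1,\dots,\pi_\ell w_\ell)\in\mathcal N^\perp$. With
$z^k\doteq\Pi Mx^k$, one then has
$\inner p{Ax}=\sum_i\pi_i\inner{w_i}{\overline Mx_i}$ and
$\norm{Ax}^2+\norm{S(x-x^k)}^2=\norm{Mx-z^k}_W^2$. Therefore
$\phi_k(x)=\sum_i\pi_i\phi_{ik}(x_i)$, where
\begin{equation}\label{phsub}
\phi_{ik}(x_i)\doteq h_i(x_i)+\inner{w_i^k}{\overline Mx_i}
   +\tfrac c2\norm{\overline Mx_i-z_i^k}_{\Rho}^2,
\end{equation}
and the multiplier update becomes
$w_i^{k+1}=w_i^k+c\Rho(\overline Mx_i^{k+1}-z_i^{k+1})$. These are the recursions
of PH. When $h$ is linear, $\zeta^*$ is the Lagrangian bound for the stochastic
mixed-integer program.

\section{A two-point acceptance test}
\label{sec:test}

\subsection{The recursions and a basic inequality}

Fix $\alpha\in[0,1]$ and an integer $k_0\ge1$, and for $k\ge1$ define
\[
\lambda_k\doteq\max\big\{1,(k/k_0)^{1/3}\big\},\qquad
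\theta_k\doteq\lambda_k/k .
\]
The choice $k_0=1$ gives $\theta_k=k^{-2/3}$ and needs no knowledge of the
problem. Starting from any $p^0$ and any $x^0,\bar x^0\in C$, consider sequences
that satisfy, for all $k\ge0$,
\begin{align}
&\tilde p^k=p^k+\alpha cAx^k \label{recA}\\
&\hat x^k\in\epsilon_k\text{-}\!\argmin_{x\in K}\,
   \inner{\nabla h(\bar x^k)+A\transpose\tilde p^k}{x} \label{recLMO}\\
&x^{k+1}\in C,\quad \inner{\nabla\phi_k(x^{k+1})}{x^{k+1}-x}\le\delta_k
   \ \text{ for both } x\in\{\hat x^k,\bar x^k\} \label{recTest}\\
&p^{k+1}=p^k+cAx^{k+1} \label{recP}\\
&\bar x^{k+1}=(1-\theta_{k+1})\bar x^k+\theta_{k+1}x^{k+1}. \label{recBar}
\end{align}
Here $\epsilon_k,\delta_k\ge0$, and $\epsilon\text{-}\!\argmin$ denotes the points
whose objective value is within $\epsilon$ of the minimum. The extrapolated
multiplier~\eqref{recA} comes from~\cite{BCDELL}.

The test~\eqref{recTest} is the FW gap of the subproblem, restricted to two
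points. It holds with $\delta_k=0$ whenever $x^{k+1}$ minimizes $\phi_k$ over a
convex subset of $C$ containing $\hat x^k$ and $\bar x^k$. A line search between
these points is therefore enough, and~\eqref{recLMO} is the only oracle call. By
convexity of $h$, that call also supplies the lower bound
\begin{equation}\label{defb}
b_k\doteq h(\bar x^k)+\inner{\nabla h(\bar x^k)}{\hat x^k-\bar x^k}
   +\inner{\tilde p^k}{A\hat x^k}-\epsilon_k\ \le\ d(\tilde p^k)\ \le\ \zeta^*.
\end{equation}

The two test points have different roles. Testing against $\bar x^k$ shows that
persistent large multiplier steps force the cost of the average to fall. Testing
against $\hat x^k$ shows that, when the steps are small, $b_k$ is close to that
cost. The next lemma combines the two. For any vector $q$, define
\[
h_q(x)\doteq h(x)+\inner q{Ax},\qquad
E_k(q)\doteq\tfrac1{2c}\norm{p^k-q}^2,\qquad
\Sigma_k\doteq\tfrac c2\norm{S(\bar x^k-x^k)}^2 .
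\]
Also let $r_0\doteq\norm{Ax^0}$ and
$r_k\doteq\big(\norm{Ax^k}^2+\norm{S(x^k-x^{k-1})}^2\big)^{1/2}$ for $k\ge1$.
By~\eqref{defD}, $r_k\le D$ and $\Sigma_k\le cD^2/2$.

\begin{lemma}[basic inequality]\label{lem:basic}
Under \eqref{recA}--\eqref{recBar}, for all $k\ge0$, all $q$, and all
$\gamma\in[0,1]$,
\begin{multline}\label{basic}
h_q(x^{k+1})+E_{k+1}(q)-E_k(q)+\tfrac c2r_{k+1}^2
\le\delta_k+\tfrac{\gamma^2}2\Gamma
 +\gamma\big(b_k+\epsilon_k+cD(r_k+r_{k+1})\big)\\
 +(1-\gamma)\big(h_q(\bar x^k)+\inner{p^{k+1}-q}{A\bar x^k}
     +\Sigma_k-\Sigma_{k+1}\big).
\end{multline}
\end{lemma}

\begin{proof}
Let $u\doteq Ax^{k+1}$ and $v\doteq S(x^{k+1}-x^k)$, so that
$\nabla\phi_k(x^{k+1})=\nabla h(x^{k+1})+A\transpose p^{k+1}+cS\transpose v$.
Define the affine function
\[
\psi(x)\doteq\inner{p^{k+1}}{Ax}+c\inner v{S(x-x^{k+1})}+\tfrac c2\norm v^2 .
\]
The inequality in~\eqref{recTest} also holds at
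$x_\gamma\doteq(1-\gamma)\bar x^k+\gamma\hat x^k$. Convexity of $h$ then gives
\begin{equation}\label{basic1}
h(x^{k+1})+\inner{p^{k+1}}u+\tfrac c2\norm v^2
\le\delta_k+h(x_\gamma)+(1-\gamma)\psi(\bar x^k)+\gamma\psi(\hat x^k).
\end{equation}
By~\eqref{recP}, $\inner{p^{k+1}-q}u=E_{k+1}(q)-E_k(q)+\frac c2\norm u^2$, so the
left sides of~\eqref{basic} and~\eqref{basic1} agree. Since
$\bar x^{k+1}-x^{k+1}=(1-\theta_{k+1})(\bar x^k-x^{k+1})$,
\[
\psi(\bar x^k)=\inner{p^{k+1}}{A\bar x^k}+\Sigma_k
   -\tfrac c2\norm{S(\bar x^k-x^{k+1})}^2
\le\inner{p^{k+1}}{A\bar x^k}+\Sigma_k-\Sigma_{k+1}.
\]
By the Cauchy-Schwarz inequality and~\eqref{defD},
\begin{align*}
\psi(\hat x^k)&=\inner{\tilde p^k}{A\hat x^k}-\alpha c\inner{Ax^k}{A\hat x^k}
  +c\inner u{A\hat x^k}+c\inner v{S(\hat x^k-x^k)}-\tfrac c2\norm v^2\\
&\le\inner{\tilde p^k}{A\hat x^k}+cD(r_k+r_{k+1}).
\end{align*}
Finally, \eqref{curv} and~\eqref{defb} give
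\[
h(x_\gamma)\le(1-\gamma)h(\bar x^k)
 +\gamma\big(b_k+\epsilon_k-\inner{\tilde p^k}{A\hat x^k}\big)
 +\tfrac{\gamma^2}2\Gamma .
\]
Substituting these three estimates into~\eqref{basic1} yields~\eqref{basic}.
\end{proof}

Because the full multiplier step is used, the constraint violations telescope. As
a result, the running average is nearly feasible.

\begin{lemma}\label{lem:avg}
For $0\le j<k$, the point $\bar x^k$ is a convex combination
$\omega\bar x^j+\sum_{i=j+1}^k\omega_ix^i$ in which
$\omega=\prod_{i=j+1}^k(1-\theta_i)$ and
$\omega_{j+1}\le\dots\le\omega_k=\theta_k$. If $j=0$, then $\omega=0$. For every
$q$,
\begin{equation}\label{avgfeas}
\norm{A\bar x^k}\le\omega D+\frac{2\theta_k}{c}\max_{i\in j..k}\norm{p^i-q}.
\end{equation}
\end{lemma}

\begin{proof}
Unrolling~\eqref{recBar} gives $\omega_i=\theta_i\prod_{l=i+1}^k(1-\theta_l)$.
These weights are nondecreasing if $\theta_i(1-\theta_{i+1})\le\theta_{i+1}$, that
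is, if $\lambda_i(i+1-\lambda_{i+1})\le i\lambda_{i+1}$. This holds because
$1\le\lambda_i\le\lambda_{i+1}$. If $j=0$, then $\omega=0$ because $\theta_1=1$.
Since $cAx^i=(p^i-q)-(p^{i-1}-q)$, the last claim follows from~\eqref{abel}.
\end{proof}

\subsection{The rate of convergence}

\begin{theorem}\label{thm:rate}
Suppose that \eqref{recA}--\eqref{recBar} hold, that $N\ge k_0$, and that
$\norm{p^k}\le B$ for $k\in0..N$. Then $\norm{A\bar x^N}\le2B/(cN^{2/3})$, and
\begin{multline}\label{rate}
h(\bar x^N)+B\norm{A\bar x^N}-\frac1N\sum_{k=0}^{N-1}b_k\\
\le\Big(\frac{6B^2}{ck_0}+4cD^2+\Gamma\Big)\Big(\frac{k_0}N\Big)^{1/3}
+\frac1N\sum_{k=0}^{N-1}\big(\epsilon_k+\lambda_{k+1}\delta_k\big).
\end{multline}
If $d$ has a maximizer of norm at most $B$, then the right side of~\eqref{rate}
also bounds $\zeta^*-\frac1N\sum_{k<N}b_k$, and hence $\zeta^*-\max_{k<N}b_k$.
\end{theorem}

\begin{proof}
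Lemma~\ref{lem:avg} with $j=0$ and $q=0$ gives
\begin{equation}\label{feas}
(\forall\,k\in1..N)\qquad\norm{A\bar x^k}\le2B\lambda_k/(ck),
\end{equation}
which implies the first claim. Now take $q=0$ and $\gamma=1/\lambda_{k+1}$
in~\eqref{basic}, and multiply by $\lambda_{k+1}$. By~\eqref{recBar} and
convexity,
\[
(k+1)h(\bar x^{k+1})-kh(\bar x^k)
\le\lambda_{k+1}h(x^{k+1})-(\lambda_{k+1}-1)h(\bar x^k).
\]
Summing over $k\in0..(N-1)$ therefore yields
\[
Nh(\bar x^N)-\sum_k\big(b_k+\epsilon_k+\lambda_{k+1}\delta_k\big)
   \le R_1+R_2+R_3,
\]
where
\begin{align*}
R_1&\doteq\sum_k\Big(\lambda_{k+1}\big(E_k(0)-E_{k+1}(0)\big)
      +(\lambda_{k+1}-1)(\Sigma_k-\Sigma_{k+1})\Big)\\
R_2&\doteq\sum_k(\lambda_{k+1}-1)\inner{p^{k+1}}{A\bar x^k}\\
R_3&\doteq\sum_k\Big(cD(r_k+r_{k+1})-\frac{c\lambda_{k+1}}2r_{k+1}^2
      +\frac{\Gamma}{2\lambda_{k+1}}\Big).
\end{align*}
Write $\lambda\doteq\lambda_N=(N/k_0)^{1/3}\ge1$. By~\eqref{abel},
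\[
R_1\le\frac{\lambda B^2}{2c}+\frac{(\lambda-1)cD^2}{2}.
\]
The terms of $R_2$ with $k<k_0$ vanish. For $k\ge k_0$ one has
$\lambda_{k+1}-1\le\lambda_k=(k/k_0)^{1/3}$, so~\eqref{feas} gives
\[
R_2\le\frac{2B^2}{c}\sum_{k=1}^{N}\frac{(k/k_0)^{2/3}}k\le\frac{3B^2\lambda^2}{c}.
\]
For $R_3$, use $r_0\le D$, the inequality
$2Dr-\frac12\lambda_kr^2\le2D^2/\lambda_k$, and
$\sum_{k=1}^N1/\lambda_k\le\sum_{k=1}^N(k_0/k)^{1/3}\le\frac32k_0\lambda^2$. These
give
\[
R_3\le cD^2+\big(3cD^2+\tfrac34\Gamma\big)k_0\lambda^2 .
\]
Since $NB\norm{A\bar x^N}\le2B^2\lambda/c$ by~\eqref{feas}, it follows that
\[
R_1+R_2+R_3+NB\norm{A\bar x^N}
\le\Big(\frac{6B^2}{ck_0}+4cD^2+\Gamma\Big)k_0\lambda^2 .
\]
Dividing by $N=k_0\lambda^3$ proves~\eqref{rate}. If $p^*$ maximizes $d$ and
$\norm{p^*}\le B$, then $\zeta^*=d(p^*)\le h(\bar x^N)+B\norm{A\bar x^N}$, which
proves the last claim.
\end{proof}

The errors enter~\eqref{rate} only through an average. The rate $N^{-1/3}$ is
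preserved when $\epsilon_k=O(k^{-1/3})$ and $\delta_k=O(k^{-2/3})$, neither of
which requires summability. A constant oracle error $\epsilon$ adds only
$\epsilon$ to the estimate.

\subsection{Bounding the multipliers}

Let $\Delta\doteq\max_Ch-\min_Ch$, assume that the errors are bounded, and define
\[
\Lambda\doteq\Delta+\Gamma+3cD^2+\sup_k(\epsilon_k+\delta_k),\qquad
Q\doteq\{q\mid\inner q{Ax}\ge0\ \ \forall\,x\in K\}.
\]

\begin{lemma}\label{lem:cone}
Suppose that $\sigma>0$ and that
$\min_{x\in K}\inner p{Ax}\le-\sigma\dist(p,Q)$ for all $p$. Then, for all
$k\ge0$ and all $q$,
\begin{gather}
\inner q{Ax^{k+1}}+E_{k+1}(q)-E_k(q)\le\Lambda-\sigma\dist(p^k,Q),\label{drift}\\
\dist(p^k,Q)\le\max\big\{\dist(p^0,Q),\ \Lambda/\sigma+cD\big\}.\label{conebound}
\end{gather}
\end{lemma}

\begin{proof}
The function $d$ is $D$-Lipschitz and $\norm{\tilde p^k-p^k}\le cD$, so
\[
b_k\le d(p^k)+cD^2\le\max\nolimits_Ch-\sigma\dist(p^k,Q)+cD^2 .
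\]
Inserting this bound into~\eqref{basic} with $\gamma=1$ gives~\eqref{drift}. Now
let $q$ be the projection of $p^k$ onto $Q$, so that $\inner q{Ax^{k+1}}\ge0$. If
$\dist(p^k,Q)\ge\Lambda/\sigma$, then~\eqref{drift} shows that the distance to $Q$
does not increase in iteration $k$. Otherwise it increases by at most $cD$.
Induction gives~\eqref{conebound}.
\end{proof}

Say that~\eqref{primal} has \emph{Slater radius} $\sigma>0$ if $AC$ contains every
vector in $\spn(AK)$ of norm at most $\sigma$.

\begin{proposition}\label{prop:slater}
If~\eqref{primal} has Slater radius $\sigma$ and $p^0\in\spn(AK)$, then
$B\doteq\max\{\norm{p^0},\Lambda/\sigma+cD\}$ bounds the norms of all the $p^k$
and of some maximizer of $d$.
\end{proposition}

\begin{proof}
In this case $Q=\spn(AK)^\perp$, and the hypothesis of Lemma~\ref{lem:cone} holds.
Each $p^k$ lies in $\spn(AK)$, so $\norm{p^k}=\dist(p^k,Q)\le B$. The function $d$
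depends only on the component of its argument in $\spn(AK)$. On that subspace,
$d(p)\le\max_Ch-\sigma\norm p$, while $d(0)=\min_Ch$. Hence $d$ has a maximizer of
norm at most $\Delta/\sigma$.
\end{proof}

For example, consider a two-stage problem with $\Rho=\identity$ and relatively
complete recourse, so that $\overline M\conv K_i$ is the same set $X$ for all $i$.
Then $D$ may be taken to be the diameter of $X$. Suppose that $X$ contains a ball
of radius $\varrho$ about a point $z$, relative to its affine hull. Every vector
in $\spn(AK)$ has the form $W^{1/2}u$, with each $u_i$ parallel to that affine
hull and $\sum_i\pi_iu_i=0$. If its norm is at most $\varrho\min_i\sqrt{\pi_i}$,
then $z+u_i\in X$ for all $i$, and the vector lies in $AC$. Thus
$\varrho\min_i\sqrt{\pi_i}$ is a Slater radius.

\subsection{Convergence without a recourse assumption}

When $K$ is finite, the best bound converges to $\zeta^*$ even if the Slater
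condition fails. The proof does not bound the multipliers. It finds long intervals
on which they move very little.

\begin{theorem}\label{thm:finite}
Suppose that $K$ is finite and that \eqref{recA}--\eqref{recBar} hold with
$k_0=1$, $\epsilon_k\to0$, and $\delta_k\to0$. Then $A\bar x^k\to0$ and
$\limsup_{k\to\infty}b_k=\zeta^*$.
\end{theorem}

\begin{proof}
Feasibility implies $\min_{x\in K}\inner p{Ax}\le0$ for all $p$, so Hoffman's
bound supplies the hypothesis of Lemma~\ref{lem:cone}. Thus $\dist(p^k,Q)$ is
bounded, and~\eqref{drift} with $q=0$ gives $\norm{p^k}=O(k^{1/2})$.
By~\eqref{avgfeas}, $\norm{A\bar x^k}=O(k^{-1/6})$. Compactness of $C$ then
implies $\liminf_kh(\bar x^k)\ge\zeta^*$.

Choose $e$ in the relative interior of the cone $Q$, scaled so that $e-v\in Q$ for
every unit vector $v\in\spn Q$. For $x\in C$, the projection of $Ax$ onto $\spn Q$
then has norm at most $\inner e{Ax}$. Hence $\inner e{p^k}$ is nondecreasing.
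Since the component of $p^k$ orthogonal to $\spn Q$ is bounded,
\[
(\forall\,k\ge s)\qquad\norm{p^k-p^s}\le\inner e{p^k-p^s}+O(1).
\]

Let $N$ be large and $J\doteq\lfloor N^{3/4}\rfloor$. The increase in
$\inner e{p^k}$ over $N..2N$ is $O(N^{1/2})$. There is therefore a subinterval
$s..(s+2J)$ over which the increase is $O(N^{1/4})$. Let $q$ be the projection of
$p^s$ onto $Q$. Then $\norm q=O(N^{1/2})$, and $\norm{p^k-q}=O(N^{1/4})$
throughout the subinterval.

For $k\in(s+J)..(s+2J)$, apply Lemma~\ref{lem:avg} with $j=s$. The weight $\omega$
is at most $\exp(-J(2N)^{-2/3})$, which decays faster than any power of $N$.
So~\eqref{avgfeas} gives $\norm{A\bar x^k}=O(N^{-5/12})$. Moreover,
\eqref{drift} gives $\inner q{Ax^i}\le\Lambda+E_{i-1}(q)-E_i(q)$. Averaging this
inequality with the weights $\omega_i$ and using~\eqref{abel},
\[
0\le\inner q{A\bar x^k}\le\Lambda+O(N^{-1/6}).
\]
For these $k$, it follows that $h_q(\bar x^k)$ is bounded independently of $N$ and
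is at least $\zeta^*-o(1)$.

Fix $\gamma\in(0,1]$ and sum~\eqref{basic} over $k\in(s+J)..(s+2J-1)$, using
\[
h_q(x^{k+1})\ge h_q(\bar x^k)
   +(k+1)^{2/3}\big(h_q(\bar x^{k+1})-h_q(\bar x^k)\big).
\]
By~\eqref{abel}, the weighted differences here have a sum of size $O(N^{2/3})$.
The terms in $E_k$ and $\Sigma_k$ telescope to $O(N^{1/2})$, and each
$\inner{p^{k+1}-q}{A\bar x^k}$ is $O(N^{-1/6})$. The terms in $r_k$ contribute at
most $cD^2+2c\gamma^2D^2J$. Consequently,
\[
\frac\gamma J\sum_k\big(h_q(\bar x^k)-b_k\big)
   \le\gamma^2\big(2cD^2+\tfrac12\Gamma\big)+o(1).
\]
Letting $N\to\infty$ gives $\limsup_kb_k\ge\zeta^*-\gamma(2cD^2+\frac12\Gamma)$.
Since $\gamma$ was arbitrary and $b_k\le\zeta^*$, the proof is complete.
\end{proof}

\section{Stochastic mixed-integer programming applications}
\label{sec:algs}

\subsection{A progressive hedging algorithm without stored vertices}

Algorithm~\ref{alg} applies the test to the setting of Section~\ref{sec:sp}. The
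step marked with an asterisk is free. One may take $x_i'=x_i^k$, or the result of
any number of steps of any FW variant applied to $\phi_{ik}$.

\begin{algorithm}[ht]
\caption{Progressive hedging with a running average}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0=\bar x^0\in C$, $c>0$, and $\alpha\in[0,1]$; set $w^0=0$ and
       $z^0=\Pi Mx^0$
\For{$k=0,1,2,\ldots$}
  \For{$i\in1..\ell$}
    \State $g_i=\nabla h_i(\bar x_i^k)+\overline M\transpose
            \big(w_i^k+\alpha c\Rho(\overline Mx_i^k-z_i^k)\big)$
    \State Find $\hat x_i^k\in\epsilon_{ik}\text{-}\!\argmin_{x_i\in K_i}
            \inner{g_i}{x_i}$ with a MILP solver
    \State * Select any $x_i'\in\conv K_i$
    \State Let $x_i^{k+1}$ minimize $\phi_{ik}$ over
           $\conv\{\hat x_i^k,\bar x_i^k,x_i'\}$
    \State $\bar x_i^{k+1}=\bar x_i^k+(k+1)^{-2/3}(x_i^{k+1}-\bar x_i^k)$
  \EndFor
  \State $z^{k+1}=\Pi Mx^{k+1}$
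  \State $w_i^{k+1}=w_i^k+c\Rho(\overline Mx_i^{k+1}-z_i^{k+1})$ for
         $i\in1..\ell$
\EndFor
\end{algorithmic}
\end{algorithm}

The point $x^{k+1}$ minimizes $\phi_k$ over a product of triangles that contains
$\hat x^k$ and $\bar x^k$. Hence \eqref{recA}--\eqref{recBar} hold with $k_0=1$,
$\delta_k=0$, and $\epsilon_k=\sum_i\pi_i\epsilon_{ik}$. If the $K_i$ are finite
and the MILP gaps tend to zero, Theorem~\ref{thm:finite} shows that the best bound
converges to $\zeta^*$. If there is a Slater radius and the gaps are
$O(k^{-1/3})$, Theorem~\ref{thm:rate} and Proposition~\ref{prop:slater} show that
the error is $O(N^{-1/3})$, whether or not the $K_i$ are finite. For linear $h_i$
and $x_i'=x_i^k$, the work per scenario is one MILP and one quadratic program in
two variables.

\subsection{The rate of FW-PH}

Let $h$ be linear and $\Rho=\identity$. FW-PH~\cite[Algorithm 3]{BCDELL} maintains
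a finite set $V_i\subset\conv K_i$ for each scenario. In iteration $k$ it makes
between one and $L$ passes per scenario, where $L$ is called $t_{\max}$
in~\cite{BCDELL}. A pass solves a MILP, adds its solution to $V_i$, and minimizes
$\phi_{ik}$ over $\conv V_i$. The first MILP has the objective $g_i$ of
Algorithm~\ref{alg}. Each later one uses the gradient of $\phi_{ik}$ at the
minimizer from the preceding pass. The last minimizer is $x_i^{k+1}$, the vectors
$z$ and $w$ are updated as in PH, and the reported bound is $b_k$.

\begin{theorem}\label{thm:fwph}
Run FW-PH from any $x^0\in C$, with exact MILP solves, any $c>0$, any $L\ge1$, and
any $\alpha\in[0,1]$. Let $B\ge cD$ bound the norms of the $p^k$ and of some
maximizer of $d$. If $0<\varepsilon\le cD^2$ and
$N\ge2000\,cB^2D^4/\varepsilon^3$, then
\[
\zeta^*-\max_{k<N}b_k\ \le\ \zeta^*-\frac1N\sum_{k=0}^{N-1}b_k\ \le\ \varepsilon .
\]
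\end{theorem}

\begin{proof}
Let $k_0\doteq\lceil B^2/(cD)^2\rceil\le2B^2/(cD)^2$. Solely for the analysis,
set $\bar x^0\doteq\hat x^0$ and define $\bar x^k$ by~\eqref{recBar}. Since $h$ is
linear, neither~\eqref{recLMO} nor $b_k$ depends on $\bar x^k$. Points are never
removed from $V_i$, so the set over which $x_i^{k+1}$ minimizes $\phi_{ik}$
contains $\hat x_i^k$ and $\bar x_i^k$. Thus~\eqref{recTest} holds with
$\delta_k=0$. The hypotheses imply $N\ge k_0$, and Theorem~\ref{thm:rate} bounds
the error by $10cD^2(k_0/N)^{1/3}\le\varepsilon$.
\end{proof}

\paragraph{Differences from~\cite{BCDELL} and~\cite{Eck26}.}
Theorem~\ref{thm:fwph} does not depend on when the sets $V_i$ stop growing. For
instance, suppose that the first-stage set is $\{0,1\}^{n_1}$, the $\ell$
scenarios are equally likely, recourse is relatively complete, and $p^0=0$. Then
one may take $D=\sqrt{n_1}$ and $\sigma=1/(2\sqrt\ell)$. The iteration count is
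polynomial in $n_1$, $\ell$, $\Delta$, $c$, and $1/\varepsilon$, although the
number of vertices is exponential. The same proof allows inexact MILP solves,
which add their average gap to the error. It also shows that
Theorem~\ref{thm:finite} applies to FW-PH. So the best bound converges to
$\zeta^*$ for $L=1$ without the assumption in~\cite{BCDELL} that the initial sets
$\conv V_i$ share a first-stage point. On the other hand, the analyses
in~\cite{BCDELL,Eck26} give convergence of the multiplier sequence itself, which
is not claimed here.

\section{Worst-case examples}
\label{sec:examples}

\subsection{Mirrored two-scenario problems}

Let $\mathcal F$ be a finite family of affine functions
$w\mapsto-\kappa-\inner uw$, called \emph{cuts}, and let $f$ be their maximum.
Form a two-stage problem with two equally likely scenarios and $\Rho=\identity$,
as follows. Each cut contributes the point $(u,\kappa)$ to $K_1$ and the point
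$(-u,\kappa)$ to $K_2$. The first component is the first-stage decision, and the
second is a last-stage variable equal to the cost. Each scenario can be written as
a MILP with one binary selection variable per cut.

The multipliers have the form $(w,-w)$, with $\norm p=\norm w$ and $d(p)=-f(w)$.
Either MILP returns a cut that is largest at the multiplier supplied to it. Assume
that the two scenarios start at mirror-image points and break ties in the same
way. They then remain mirror images, $z^k=0$ for all $k$, and the subproblem of
scenario 1 has the objective
\begin{equation}\label{mirrorsub}
\kappa+\inner{w^k}u+\tfrac c2\norm u^2 .
\end{equation}

\begin{lemma}\label{lem:mirror}
Let $\mathcal F'$ be a nonempty subset of $\mathcal F$, and let $w$ be a point
such that $(w^k-w)/c$ is a convex combination of gradients of cuts that are
largest in $\mathcal F'$ at $w$. Then the unique minimizer $(u,\kappa)$
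of~\eqref{mirrorsub} over the convex hull of the points contributed by
$\mathcal F'$ satisfies $w^k+cu=w$.
\end{lemma}

\begin{proof}
The same convex combination of contributed points is a pair $(u,\kappa)$ with
$w^k+cu=w$ that minimizes $\kappa+\inner wu$ over the hull. This is the optimality
condition for~\eqref{mirrorsub}. The minimizer is unique
because~\eqref{mirrorsub} is strictly convex in $u$ and strictly increasing in
$\kappa$.
\end{proof}

With $L=1$ and $\alpha=0$, FW-PH on such a problem is thus the proximal
cutting-plane method~\cite[Section 5.3]{Ber15} for $f$, with no null steps.
Theorem~\ref{thm:fwph} and the next theorem also determine the worst-case rate of
that method.

\subsection{The exponent cannot be improved}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $L,B\ge1$
be integers, let $\alpha\in[0,1]$, and let $\varepsilon>0$ be sufficiently small
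in terms of $L$. Then there is a mirrored problem with relatively complete
recourse, $D=2$, Slater radius $1/2$, $\Delta\le3B$, and a dual solution of norm
at most $1$, on which FW-PH behaves as follows. With $c=1$, $p^0=0$, exact MILP
solves, and initial sets $V_i$ consisting of one common point, it has
$\norm{p^k}\le B$ for all $k$, and
\[
b_k\le\zeta^*-\varepsilon\qquad\text{for all }
k\le c_0B^2/(L^2\varepsilon^3).
\]
\end{theorem}

For all problems with these values of $c$, $D$, $\sigma$, $\Delta$, and $p^0$,
Proposition~\ref{prop:slater} and Theorem~\ref{thm:fwph} give an upper bound of
$O(B^2/\varepsilon^3)$ iterations. The two bounds match for each fixed $L$. Other
values of $c$ and $D$ follow by rescaling the variables and costs. Since $B$ is
arbitrary, the theorem also shows that $B$ in~\eqref{headline} cannot be replaced
by the initial distance to a dual solution.

In the construction, the multiplier consists of a counter $\xi$ and a long vector
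$y$. The method must reverse every coordinate of $y$, at one oracle call each,
before the counter advances. Each advance deactivates the cuts just collected, and
the reversals start again.

\begin{proof}
\emph{The instance.} It is convenient to use a large penalty and rescale at the
end. Let $m\ge\max\{L,8\}$ be an integer, and set
\[
\beta\doteq\tfrac1{128},\qquad c\doteq1792Lm,\qquad J\doteq B^2c^2,\qquad
\tfrac1{32}>\nu_1>\dots>\nu_m=2\beta .
\]
For $w=(\xi,y)\in\real^m\times\real^J$, define the cuts
\begin{align*}
F&\doteq-1,\qquad Z\doteq-\frac\beta m\sum_{i=1}^m\xi_i,\\
G_r&\doteq\xi_r,\qquad H_r\doteq Z+\nu_r(\xi_r-Z+1) &&(r\in1..m),\\
T_{rj}&\doteq Z+\tfrac18\big(\xi_{r+1}-\xi_r-\tfrac78-(-1)^ry_j\big)
   &&(r\in1..(m-1),\ j\in1..J).
\end{align*}
Their gradients have norm at most $1$. For $s,r\in0..m$, let
$t_r\doteq\beta r/((1+\beta)m)$ and define $\eta^s,\xi^r\in[-1,2]^m$ by
\[
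\eta^s_i\doteq\begin{cases}-1,&i\le s\\2-i/m,&i>s,\end{cases}
\qquad\qquad
\xi^r_i\doteq\begin{cases}t_r-1,&i\le r\\t_r,&i>r.\end{cases}
\]
Note that $Z(\xi^r)=t_r$ and $\eta^s_{i+1}-\eta^s_i\ge-1/m$. Start from
$w^0\doteq(\eta^0,\frac18\ones)$. Each $V_i$ initially holds only the point
contributed by $F$, which is also $x_i^0$.

Call the set of collected cuts the \emph{model}, and call $w^k$ the \emph{center}
during iteration $k$. After a pass with minimizer $(u,\kappa)$, call $w^k+cu$ the
\emph{current point}. The last current point of an iteration is the next center.
The core of the proof is to show that the model and current point always have one
of two forms.
\begin{itemize}
\item \emph{Type I, index $s$.} The model is $\{F,G_1,\dots,G_s\}$, and the point
is $(\eta^s,\frac18\ones)$.
\item \emph{Type II, index $r$.} The model consists of $F$, $Z$, all the $G_i$,
the cuts $H_1,\dots,H_r$, and some cuts $T_{ij}$ with $i\le r$. The point is
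$(\xi^r,y)$, where $y_j=(-1)^r/8$ if $T_{rj}$ is in the model, and otherwise $y_j$
has its value at the center.
\end{itemize}
In particular, $y\in\{\pm\frac18\}^J$ at every current point. The proof is by
induction on the passes. One must check that such a model produces the stated
point, and that the next cut returned yields another such model.

\emph{The subproblem solutions.} For a type I model, all its cuts are active at
the stated point $w$. The vector $(w^k-w)/c$ is a nonnegative combination of at
most $L$ gradients $\nabla G_i$, with total weight at most $3L/c\le1$. Giving the
remaining weight to $F$, Lemma~\ref{lem:mirror} applies.

For a type II model, the largest cut value at the stated point $w$ is $t_r$. It is
attained by $Z$, by $H_i$ for $i\le r$, by $G_i$ for $i>r$, and by each $T_{rj}$
in the model. Let $e_i$ denote the $i$th coordinate vector of $\xi$. Since
$\nu_i\ge2\beta$, the convex hull of the active gradients contains every vector
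\[
\nabla Z+\sum_{i=1}^m\mu_i(e_i-\nabla Z)\qquad\text{with }\mu_i\ge0
\text{ and }\sum_i\mu_i\le2\beta .
\]
These vectors include all $(g,0)$ with $\norm g_\infty\le\beta/(2m)$. To see this,
take $\mu\doteq(\beta+\sum_ig_i)/(1+\beta)\in[0,2\beta]$ and
$\mu_i\doteq g_i+(1-\mu)\beta/m\ge0$, which sum to $\mu$.

If $T_{rj}$ was already in the model when the center was computed, then the center
has $y_j=(-1)^r/8$. Hence $w$ differs from the center in at most $L$ coordinates
of $y$. Give weight $2/c$ to $T_{rj}$ for each such coordinate. These weights
reproduce the $y$ component of $(w^k-w)/c$, and their total is at most
$2L/c\le\frac12$. Since $\norm{\nabla_\xi T_{rj}}_\infty\le\frac14$, the remaining
weight must be placed on a vector $(g,0)$ with
\[
\norm g_\infty\le2\Big(\frac3c+\frac{L}{2c}\Big)\le\frac{7L}c=\frac\beta{2m}.
\]
So Lemma~\ref{lem:mirror} applies again.

\emph{The oracle answers.} Each query has the form $\tilde w=w+\alpha(w-w')$,
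where $w$ is the current point. In the first pass of an iteration $k\ge1$, one has
$w=w^k$ and $w'=w^{k-1}$. In all other passes $w'=w$. Always
$\lvert\tilde y_j\rvert\le\frac38$, so
\begin{equation}\label{Tsmall}
\tilde\xi_{i+1}-\tilde\xi_i\le1/m\quad\Longrightarrow\quad
T_{ij}<Z\ \text{ for all } j.
\end{equation}
Here and in the following four cases, cuts are evaluated at $\tilde w$ unless
another argument is shown.
\begin{enumerate}[label=(\alph*)]
\item \emph{$w$ has type I and index $s<m$.} Then $\tilde\xi_i\in[-4,-1]$ for
$i\le s$, and $\tilde\xi_i=2-i/m$ for $i>s$. It follows that $Z\le\frac1{32}$,
$H_i\le\frac18$, and $T_{ij}<1$. The unique largest cut is $G_{s+1}\ge1$.

\item \emph{$w$ has type I and index $m$.} Then $\tilde\xi\le-\ones$, so
$Z\ge\beta$ and $F,G_i,H_i<Z$. Also, \eqref{Tsmall} applies for every $i$. The
unique largest cut is $Z$.

\item \emph{$w$ and $w'$ have type II, and $w$ has index $r<m$.} Then $Z\ge0$.
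Also $\tilde\xi_i-Z\le-1$ for $i\le r$, and $\tilde\xi_i=Z$ for $i>r$. Thus
$H_{r+1}=Z+\nu_{r+1}\ge\beta$ exceeds every $H_i$ with $i>r+1$ and,
by~\eqref{Tsmall}, every $T_{ij}$ with $i>r$. The next model therefore has type
II. Moreover, if $r\ge1$ and some coordinate of $w$ has $y_j=-(-1)^r/8$, then
$(-1)^r\tilde y_j\le-\frac18$. In that event $T_{rj}\ge Z+\frac1{32}>H_{r+1}$, so
$H_{r+1}$ is not returned.

\item \emph{$w$ has type II and index $r$, while $w'$ has type I and index $s$.}
This occurs for at most one query. At most $L$ passes separate $w'$ from $w$, so
$(m-s)+1+r\le L\le m$ and hence $s\ge r+1$. For $i>r$, one has
$\tilde\xi_i-Z=\alpha(Z(\eta^s)-\eta^s_i)$. This quantity is largest at $i=r+1$,
where it is nonnegative. Also, \eqref{Tsmall} applies for $i>r$. As in (c),
$H_{r+1}$ exceeds every $H_i$ with $i>r+1$ and every $T_{ij}$ with $i>r$, so the
next model has type II. Since $Z\ge-\beta$, one has $H_{r+1}\ge\beta$.
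\end{enumerate}
Once the model has type II and index $m$, adding any cut preserves that form. The
induction is complete.

\emph{Counting iterations.} Let $k_r$ be the iteration in which $H_r$ is first
returned. The cases above show that $b_k\le-\beta$ for all $k\le k_m$. At
$(\xi^m,\frac18\ones)$, the value of $f$ is $t_m=\frac1{129}$, and zero is a
convex combination of active gradients. So this point is dual optimal, and
\[
(\forall\,k\le k_m)\qquad
\zeta^*-b_k\ge\tfrac1{128}-\tfrac1{129}=\tfrac1{16512}.
\]
By (c) and (d), for all but at most one $r\in2..m$, the current point has
$y=(-1)^{r-1}\ones/8$ when $H_r$ is first returned. For at least $m-4$ values of
$r$, all $J$ coordinates of $y$ therefore change between the first returns of
$H_r$ and $H_{r+1}$. Every current point differs from its center in at most $L$
coordinates of $y$, so $J\le L(k_{r+1}-k_r+2)$ for these $r$. Hence
\[
k_m\ge(m-4)(J/L-2)\ge mJ/(4L).
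\]

\emph{Recourse and scaling.} All queries and current points lie within distance
$(36m+J/4)^{1/2}\le\sqrt J$ of $w^0$. Choose a finite symmetric subset $X$ of the
unit ball that contains the gradients of all the cuts, and whose convex hull
contains the ball of radius $\frac12$. Add the cuts $\inner g{w-w^0}-2\sqrt J$ for
$g\in X$. These lie below $F$ at all queries and at the dual solution, so neither
the run nor $\zeta^*$ changes. Both scenarios now have first-stage set $X$. Thus
recourse is relatively complete, $D=2$ is valid, and $\frac12$ is a Slater radius.

Translate $w$ so that $w^0=0$, after which the costs lie in $[-2,2\sqrt J]$. Then
divide all costs and multipliers by $c$, which changes the penalty to $1$. Now
$\Delta\le3B$ and $\norm{p^k}\le B$, the dual solution has norm at most
$3\sqrt m/c\le1$, and the error is at least $1/(16512c)$ through iteration $k_m$.
Choose $m\doteq\lfloor1/(16512\cdot1792L\varepsilon)\rfloor$. Then this error is
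at least $\varepsilon$, and
$k_m\ge1792^2B^2Lm^3/4\ge c_0B^2/(L^2\varepsilon^3)$.
\end{proof}

\subsection{Truncation without memory can cycle}

The last result shows that the running average in Algorithm~\ref{alg} cannot be
traded for a larger fixed number of classical FW steps. The use of rotational
symmetry to construct a cycle follows the approach taken for the heavy-ball method
in~\cite{GTD23}.

\begin{theorem}\label{thm:cycle}
Let $L\ge1$ and $c>0$. Consider PH or the ALM in which $x^{k+1}$ is obtained from
$x^k$ by $L$ classical FW steps on the subproblem, with exact oracles and exact
line searches. There are a mirrored problem with relatively complete recourse and
a starting point for which every oracle answer is unique and the iterates have
period $8$. Along the cycle, no $x^k$ is feasible, and $d$ is strictly below
$\zeta^*$ at every multiplier iterate and every query.
\end{theorem}

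\begin{proof}
By scaling, assume $c=1$. Read the index $k$ modulo $8$. In $\real^{2+8L}$, let
$\omega^k\doteq(\cos\frac{k\pi}4,\sin\frac{k\pi}4,0,\dots,0)$, and let $e^{kl}$,
for $l\in1..L$, be the last $8L$ coordinate vectors. Set
$\mu\doteq(2-\sqrt2)/L$ and $\rho_l\doteq2^{-1/2}+(L-l)\mu$. Define
\begin{align*}
a^{kl}&\doteq\sqrt{\mu\rho_l}\,e^{kl}\quad(l\in1..L), &
a^{k0}&\doteq2a^{k-1,L}-a^{k-2,L},\\
y^{kl}&\doteq\omega^{k+1}+(L-l)\mu\,\omega^k+a^{kl}\quad(l\in0..L), &
w^k&\doteq y^{k-1,L}.
\end{align*}
Since $\omega^{k+1}+\omega^{k-1}=\sqrt2\,\omega^k$, one has $y^{k0}=2w^k-w^{k-1}$.
The vectors $u^{kl}\doteq y^{kl}-w^k$ therefore satisfy
\begin{equation}\label{cyclelink}
u^{kL}=w^{k+1}-w^k=u^{k+1,0}.
\end{equation}
They will be the FW iterates of scenario 1, and $y^{kl}$ will be the gradient
of~\eqref{mirrorsub} with respect to $u$ at $u^{kl}$.

For $l<L$, let $g^{kl}\doteq u^{kl}-u^{k,l+1}=\mu\omega^k+a^{kl}-a^{k,l+1}$. Since
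$\inner{y^{kl}}{\omega^k}=\rho_l$ for all $l$,
\begin{equation}\label{cycleLS}
\inner{y^{k,l+1}}{g^{kl}}=\mu\rho_{l+1}-\norm{a^{k,l+1}}^2=0 .
\end{equation}
The next claim is that, for $l,l'<L$ and $(k',l')\ne(k,l)$,
\begin{equation}\label{cycleLMO}
\inner{y^{kl}}{g^{kl}}>\max\big\{0,\ \inner{y^{kl}}{g^{k'l'}}\big\}.
\end{equation}
The first two coordinates of $y^{kl}$ have norm $(\rho_l^2+\rho_L^2)^{1/2}$. If
$l\ge1$, the left side of~\eqref{cycleLMO} is $2\mu\rho_l$. Also
$\inner{a^{kl}}{g^{k'l'}}\le0$, so $\inner{y^{kl}}{g^{k'l'}}\le\sqrt2\mu\rho_l$.
If $l=0$, the left side is $\mu(\rho_0+5\rho_L)$. In this case
$\inner{a^{k0}}{a^{k'l'}}\le0$ and $-\inner{a^{k0}}{a^{k',l'+1}}\le\mu\rho_L$, so
$\inner{y^{k0}}{g^{k'l'}}\le\mu(\rho_0+2\rho_L)$. This proves~\eqref{cycleLMO}.

Give scenario 1 the $8L$ first-stage points $v^{kl}\doteq u^{kl}-Rg^{kl}$, for
$l<L$, each with cost zero. If $R>1$ is large enough, \eqref{cycleLMO} shows that
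$v^{kl}$ uniquely minimizes $\inner{y^{kl}}{\cdot}$ over these points, and that
the minimum is negative. By~\eqref{cycleLS}, the exact line search from $u^{kl}$
toward $v^{kl}$ stops at
\[
u^{k,l+1}=(1-1/R)u^{kl}+v^{kl}/R .
\]
Iterating this equation through a full period shows that every $u^{kl}$ is in the
convex hull of the points $v^{k'l'}$. By~\eqref{cyclelink}, the method started at
$(u^{00},w^0)$ follows the stated cycle. This holds for both PH and the ALM, whose
FW steps coincide at mirror-image points.

Since $\sum_{k=0}^7u^{k0}=0$, the convex hull contains the origin, so $\zeta^*=0$.
The dual value at each query $y^{kl}$ is negative, as shown above. Because
$\inner{w^k}{g^{k0}}=\mu(1+2\rho_L)>0$, the dual value at each $w^k$ is also
negative for large $R$. No iterate is feasible, because $u^{k0}\ne0$. Finally, add
the points $-v^{kl}$ to scenario 1, and their mirror images to scenario 2, with a
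positive cost so large that they are never selected. This makes recourse
relatively complete and changes none of the conclusions.
\end{proof}

\section*{Remaining questions}

The instances in Theorem~\ref{thm:lower} have dimension of order
$B^2/\varepsilon^2$, so FW-PH may have a better worst-case rate in fixed
dimension. That theorem also does not determine the exact rate of
Algorithm~\ref{alg}. No computational experiments have been performed, and it
remains to be seen how much of the practical benefit of a full vertex list the
running average retains.

\end{document}
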